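# Minimax theory in $L^p$ and uniform norms for functional principal components of discretely observed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for estimating the $j$th eigenfunction of a covariance operator from $n$ curves, each observed with noise at $N$ random points, in every $L^p$ norm with $2\le p\le\infty$. The upper and lower bounds agree up to constants free of $n$, $N$, $j$ and $p$, with no growth condition on the index. Suppose that the $k$th eigenvalue is of order $k^{-a}$, with the usual gaps, and that the $k$th eigenfunction is bounded, $s$-smooth and of frequency $O(k)$. For $j\ge3$, the minimax risk in the uniform norm is then of the order of the smaller of one and
$$\frac{j\log\log j}{\sqrt n}\Big(1+\frac{j^a}{N}\Big)+\Big\{\frac{j^{a+1}\log(nN)}{nN}\Big(1+\frac{j^a}{N}\Big)\Big\}^{s/(2s+1)}.$$
In particular, the iterated logarithm is necessary. The upper bound uses four moments of the process and two moments of the noise. It rests on a variance inequality for degenerate matrix U-statistics of growing order.

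*Keywords:* Diverging index; lacunary series; minimax rate; phase transition; uniform convergence.

## 1 Introduction

Functional principal component analysis describes a random curve through the eigenfunctions of its covariance operator; see Hsing and Eubank (2015). Two features of practice complicate its theory. Each curve is seen at only finitely many noisy points, so information has to be pooled across subjects (Yao et al., 2005). Moreover, when the components are used to regularize an inverse problem, their number must grow with the sample size (Hall and Horowitz, 2007). The accuracy of an estimated eigenfunction should therefore be understood jointly in its index $j$, the number of curves $n$ and the number $N$ of points per curve.

For fixed $j$, Hall et al. (2006) obtained optimal $L^2$ rates and Li and Hsing (2010) obtained uniform rates. For fully observed curves and diverging $j$, the optimal squared $L^2$ error is $j^2/n$ (Hall and Horowitz, 2007; Wahl, 2020). Zhou, Wei and Yao (2022), hereafter ZWY, treated a diverging index and discrete observations together. They assume that the eigenvalues decay as $k^{-a}$ and that each of the first two derivatives of $\phi_k$ costs a factor $k^{c/2}$. With $v=1+j^a/N$, their Theorem 2 bounds the squared $L^2$ error of the kernel estimator with bandwidth $h$ by a multiple of
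$$\frac{j^2v^2}{n}+\frac{j^av}{nNh}+h^4j^{2c+2},\tag{1}$$
under conditions that include $j^{2a+2}/n\to0$. Yan and Yao (2026) sharpened this rate with a sieve estimator and proved a matching $L^2$ lower bound, for sub-Gaussian data and under growth conditions on $j$. Bourarach et al. (2026) studied $L^2$ loss on a common grid.

Much less is known in stronger norms, although these are needed to interpret a component at particular locations. For a fixed index, Holzmann and Wilk (2026) found the minimax uniform rate on a common grid, and Cai et al. (2026) constructed simultaneous bands. For a diverging index, the best uniform bound known to us is Theorem 5 of ZWY. In dense designs it gives $j(\sqrt{\log n}+\log j)/\sqrt n$. We know of no lower bound in this setting beyond the one implied by $L^2$ loss.

This paper makes three contributions. First, for eigenfunctions of smoothness $s\ge1$ and $2\le c<4-1/s$, a range containing the usual case $c=2$, we prove that the minimax risk in $L^p$ is of order
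$$1\wedge\left[\frac{jv}{\sqrt n}\,\log\big\{e\,(p\wedge\log(ej))\big\}+\Big\{\frac{j^{a+c/2}\,v\,(p\wedge\log(enN))}{nN}\Big\}^{s/(2s+1)}\right]\tag{2}$$
for all $n$, $N$, $j$ and $2\le p\le\infty$. At $p=2$ this is the square root of the rate of Yan and Yao (2026). The dependence on $p$, and in particular the case $p=\infty$, is to our knowledge new. Second, we show that the form of the fourth moment assumption matters. If it is imposed on the individual scores only, the uniform risk is at least of order $1\wedge(j\log(ej)/\sqrt n)$. Third, we prove moment bounds for estimated spectral filters that require no perturbation to be small relative to an eigengap.

Section 2 describes the model and the filters. Section 3 gives the $L^p$ results and Section 4 discusses uniform convergence. The upper and lower bounds are proved in Sections 5 and 6, and Section 7 concludes. The lemmas are proved in the Appendix.

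We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, and $\|\cdot\|$ for the $L^2$, Euclidean or operator norm. For a random variable $\xi$, let $\|\xi\|_{\mathbb P}=(\mathbb E|\xi|^2)^{1/2}$. The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and "Const" depend only on the class parameters $a,c,s,A$ introduced below. They never depend on $n$, $N$, $j$ or $p$.

## 2 Eigenfunction estimation from discrete observations

Let $X(t)=\sum_k\xi_k\phi_k(t)$ be a centered measurable process on $[0,1]$, the series converging in mean square. Its covariance is $C=\sum_k\lambda_k\phi_k\otimes\phi_k$, where $\lambda_1>\lambda_2>\dots>0$ and $\{\phi_k\}$ is an orthonormal basis of $L^2[0,1]$. We observe
$$(T_{il},X_{il}),\qquad X_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le i\le n,\quad 1\le l\le N,\tag{3}$$
with $N\ge2$. The $X_i$ are copies of $X$, the $T_{il}$ are uniform on $[0,1]$, and the $\varepsilon_{il}$ are copies of a centered variable $\varepsilon$. All of them are independent. As the sign of $\phi_j$ is not identified, the loss is
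$$\operatorname{dist}_p(f,g)=\|f-g\|_p\wedge\|f+g\|_p .$$

Let $\mathcal S$ be the space of real trigonometric polynomials of degree at most $K$. It has dimension $d=2K+1$, and $\Pi$ denotes the orthogonal projection onto it. Regard $\Sigma=\Pi C\Pi$ as an operator on $\mathcal S$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$ and orthonormal eigenvectors $\psi_l$. For $f\in\mathcal S$ we write $f_l=\langle f,\psi_l\rangle$. As in Yan and Yao (2026), subject $i$ supplies a symmetric unbiased estimator $Y_i$ of $\Sigma$ through
$$\langle Y_if,g\rangle=\frac1{N(N-1)}\sum_{l\ne l'}X_{il}X_{il'}f(T_{il})g(T_{il'}),\qquad f,g\in\mathcal S.\tag{4}$$

We first explain informally where an iterated logarithm comes from. To first order, the neighbors of $\phi_j$ contribute to the estimation error a term of the form
$$\frac{jv}{\sqrt n}\sum_{0<|m|<j}\frac{Z_m}{m}\,\phi_{j+m}(t),\tag{5}$$
where the $Z_m$ behave like standard normal variables. The triangle inequality bounds the sum by $\log j$. However, the terms with $|m|>\log j$ have total variance $O(1/\log j)$, which offsets the cost of maximizing over $t$. The remaining terms contribute at most $\log\log j$. They do contribute this much when the neighbors have lacunary frequencies, since their signs can then be aligned at a single point.

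The main difficulty is to control the terms of higher order. In the expansion of a plug-in estimator, products in which a subject appears twice have nonzero mean, and these means need not be small compared with the eigengap. We therefore keep only products of distinct subjects. For an entire function $\Theta$ and a matrix $B$, put $G=(z-B)^{-1}$ and
$$\Theta^{[k]}(B;E_1,\dots,E_k)=\frac1{2\pi\mathrm i}\oint\Theta(z)\,GE_1G\cdots E_kG\,dz,$$
where the contour encloses the spectrum of $B$. Given a subsample of size $m$, let $\mathbb U_k$ denote the average over its ordered $k$-tuples $(i_1,\dots,i_k)$ of distinct indices. Given also a pilot $\tilde\Sigma$ and an order $D\le m$, we estimate $\Theta(\Sigma)$ by
$$\hat\Theta=\sum_{k=0}^D\mathbb U_k\,\Theta^{[k]}(\tilde\Sigma;Y_{i_1}-\tilde\Sigma,\dots,Y_{i_k}-\tilde\Sigma).\tag{6}$$
We use two filters with center $\lambda$ and width $h$:
$$P(z)=\frac z\lambda\,e^{-(z-\lambda)^2/h^2},\qquad F(z)=\Psi\Big(\frac{z-\lambda}h\Big),\quad\text{where }\Psi(z)=\frac1{\sqrt\pi}\int_{-\infty}^ze^{-y^2}dy.\tag{7}$$
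Both $\hat P$ and $\hat F$ are real and symmetric. The trace of $F(\Sigma)$ is a smoothed count of the eigenvalues above $\lambda$, while $P(\Sigma)$ extracts the components near $\lambda$.

Bias removal by Taylor expansion and U-statistics is an established idea; see Zhou, Li and Zhang (2021) and Chang and Kuchibhotla (2026). Kong and Valiant (2017) and Koltchinskii (2017) give related constructions for spectral functionals. Our contribution on this side is the variance analysis for filters narrower than the eigengap. We measure errors relative to the covariance, in the spirit of Jirak and Wahl (2023).

## 3 $L^p$ convergence

Fix $a>1$, $c\ge2$, $s\ge1$ and $A\ge1$. For a 1-periodic function $f$, let $[f]_s$ be the Hölder constant of order $s-\lceil s\rceil+1$ of $f^{(\lceil s\rceil-1)}$. Let $\mathcal P$ be the class of models (3) satisfying the following assumptions.

**B.1** $\mathbb E\langle X,f\rangle^4\le A\langle Cf,f\rangle^2$ for all $f\in L^2[0,1]$, and $\mathbb E\varepsilon^2\le A$.

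**B.2** $\lambda_k\le Ak^{-a}$ and $\lambda_k-\lambda_{k+1}\ge A^{-1}k^{-a-1}$ for all $k$.

**B.3** Each $\phi_k$ is 1-periodic, with $\|\phi_k\|_\infty\le A$ and $[\phi_k]_s\le Ak^{cs/2}$.

Assumption (B.2) is the eigenvalue condition of ZWY, and it implies $\lambda_k\ge k^{-a}/(aA)$. Their condition (A.3) implies (B.3) with $s=2$. Assumption (B.1) is stronger than their condition $\mathbb E\xi_k^4\lesssim\lambda_k^2$, and Proposition 3 shows that a strengthening is necessary. It follows from their (A.1) and (N.2) together, and it is weaker than the sub-Gaussian condition of Yan and Yao (2026). The latter paper measures smoothness by $L^2$ approximation, so its class and ours are not nested.

For a given index $j$ and exponent $p$, define
$$\lambda_*=j^{-a},\quad J=j^{c/2},\quad v=1+\frac{j^a}N,\quad\theta=\frac{jv}{\sqrt n},\quad\tau^2=\frac{j^av}{nN},$$
$$M=p\wedge\log(ej),\qquad q=p\wedge\log(enN),\qquad\delta=(J\tau^2q)^{s/(2s+1)}.$$
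The rate (2) is $1\wedge\{\theta\log(eM)+\delta\}$. We take
$$K=\Big\lceil\frac{j^2}{\theta\log(ej)}\Big\rceil,\qquad\beta=j^{\{1-(4-c)s\}/2}\{\log(ej)\}^{s+1/2}\theta^s,\qquad\mathcal I=\Big[\frac{\lambda_*}{4aA},\,2A\lambda_*\Big].$$
The quantity $\beta$ bounds the effect of replacing $C$ by $\Sigma$. Finally, for a filter with center $\lambda$ and width $h$, put
$$x_l=|\mu_l-\lambda|,\qquad|f|_h^2=\sum_{l=1}^d\frac{\mu_l+1/N}{(x_l+h)^2}f_l^2,\qquad H=\frac{\lambda_*}h,\qquad D=\lceil6(K+H^2+jH)\rceil.$$
We always use this order $D$ in (6).

**Theorem 1.** *Assume (B.1)–(B.3). There are constants $\rho,c_0\in(0,1)$ with the following property. Suppose that $\theta+\beta\le c_0$, $\lambda\in\mathcal I$, $0<h\le\lambda_*$ and $v^2D\le c_0m$. Let $\tilde\Sigma$ be nonrandom and symmetric, with*
$$\|\Sigma_*^{-1/2}(\tilde\Sigma-\Sigma)\Sigma_*^{-1/2}\|\le\rho,\qquad\Sigma_*=\Sigma+\lambda_*I.\tag{8}$$
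*Then, for all $f,g\in\mathcal S$,*
$$\big\|\langle\{\hat P-P(\Sigma)\}f,g\rangle\big\|_{\mathbb P}\lesssim\frac h{\sqrt m}|f|_h|g|_h+e^{-K}\|f\|\|g\|,\tag{9}$$
$$\big\|\operatorname{tr}\hat F-\operatorname{tr}F(\Sigma)\big\|_{\mathbb P}\lesssim\frac{vH}{\sqrt m}\sum_{l=1}^de^{-x_l^2/(16h^2)}+e^{-K}.\tag{10}$$

The pilot needs only constant relative accuracy, although the relative eigengap may be of order $1/j$. Theorem 1 leads to our main result.

**Theorem 2.** *Let $A\ge A_0(a,s)$, a sufficiently large constant. The following statements hold for all $n\ge1$, $N\ge2$, $j\ge1$ and $2\le p\le\infty$.*

*(a) There is an estimator $\hat\phi_j$ such that*
$$\sup_{\mathcal P}\{\mathbb E\operatorname{dist}_p^2(\hat\phi_j,\phi_j)\}^{1/2}\lesssim1\wedge\{\theta\log(eM)+\delta+\beta\}.$$

*(b) Every estimator satisfies*
$$\sup_{\mathcal P}\mathbb E\operatorname{dist}_p(\hat\phi_j,\phi_j)\gtrsim1\wedge\{\theta\log(eM)+\delta\}.$$
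*This remains true if $X$ and $\varepsilon$ are required to be Gaussian.*

*(c) If $c<4-1/s$, the minimax mean error and the minimax root mean squared error are both of order (2).*

Part (c) follows from (a) and (b), because $\beta\lesssim\theta$ when $c<4-1/s$ and $\theta\le1$. For larger $c$, the bounds match whenever $\beta\lesssim\theta\log(eM)+\delta$.

The term $\theta\log(eM)$ is the cost of separating $\phi_j$ from its neighbors. It grows like $\log p$ until $p$ reaches $\log j$. The term $\delta$ is the cost of recovering the fine structure of $\phi_j$. It grows like $p^{s/(2s+1)}$ until $p$ reaches $\log(nN)$.

Consequently, in the setting of (c), every fixed $p<\infty$ has the same rate as $p=2$. For $s=2$ and such $p$, the term $\delta^2$ is smaller by the factor $j^{2/5}$ than the minimum over $h$ of the last two terms in (1). At $p=2$, this gain is due to Yan and Yao (2026).

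## 4 Uniform convergence

Write $\ell_j=\log\{e\log(ej)\}$, which is of order $\log\log j$ for $j\ge3$.

**Corollary 1.** *Under the conditions of Theorem 2(c),*
$$\inf_{\hat\phi_j}\sup_{\mathcal P}\mathbb E\operatorname{dist}_\infty(\hat\phi_j,\phi_j)\asymp1\wedge\left[\frac{jv\ell_j}{\sqrt n}+\Big\{\frac{j^{a+c/2}v\log(enN)}{nN}\Big\}^{s/(2s+1)}\right].\tag{11}$$
*Along any sequence $(n,N,j)$, the following statements hold.*

*(a) The risk in (11) tends to zero if and only if $\theta\ell_j\to0$. For fixed $p<\infty$, the corresponding condition is $\theta\to0$.*

*(b) Suppose that $j\ell_j/\sqrt n\to0$. The risk in (11) is of order $j\ell_j/\sqrt n$ if and only if both ratios*
$$\frac N{j^a}\qquad\text{and}\qquad\frac{N\,\ell_j^{2+1/s}}{n^{1/(2s)}\,j^{a+c/2-2-1/s}\log(enN)}$$
*are bounded away from zero.*

*Proof.* Formula (11) is the case $p=\infty$, and (b) follows by comparing its terms. For (a), note that $(j^a/N)\log(enN)\le v\log(enj^a)$ and $n\le4j^{2a+2}/\theta^2$. For $\theta\le1$ this gives
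$$J\tau^2q\le\theta^2j^{c/2-2}\log(enj^a)\lesssim\theta^2\log(e/\theta).$$
Hence $\theta\to0$ implies $\delta\to0$. ∎

Compared with Theorem 5 of ZWY, where $s=2$, the factor $\sqrt{\log n}+\log j$ becomes $\log\log j$. Apart from logarithms, the nonparametric term is smaller by the factor $j^{3/5}$ than theirs at the best bandwidth, and there is no truncation term.

The range of indices is also larger. When $N\ge j^a$, uniform consistency is possible exactly for $j=o(\sqrt n/\log\log n)$, whereas (1) requires $j=o(n^{1/(2a+2)})$. Part (a) further shows that some components can be estimated consistently in every fixed $L^p$ with $p<\infty$, but not uniformly.

The next result explains why (B.1) involves all directions $f$.

**Proposition 3.** *Let $A\ge A_0(a,s)$. Define $\mathcal P'$ as $\mathcal P$, with the first condition of (B.1) replaced by $\int\mathbb EX^4(t)\,dt<\infty$ and $\mathbb E\xi_k^4\le A\lambda_k^2$ for all $k$. Even if the curves are fully observed,*
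$$\inf_{\hat\phi_j}\sup_{\mathcal P'}\mathbb E\operatorname{dist}_\infty(\hat\phi_j,\phi_j)\gtrsim1\wedge\frac{j\log(ej)}{\sqrt n}.$$

## 5 Proofs of the upper bounds

Put $Q=\Sigma+N^{-1}I$, so that $Q\le v\Sigma_*$. Put also $k_0=\lceil(8aA^2)^{1/a}\rceil j$. Then $2j\le k_0\lesssim j$, and $\lambda_l<\lambda/2$ whenever $l>k_0$ and $\lambda\in\mathcal I$. We need four lemmas.

**Lemma 4.** *For $f,g\in\mathcal S$, $\ \mathbb E\langle Y_if,g\rangle^2\lesssim\langle Qf,f\rangle\langle Qg,g\rangle$.*

The next lemma treats the projection separately from the sampling error, a strategy also used by Yan and Yao (2026).

**Lemma 5.** *Suppose that $\theta+\beta$ is sufficiently small.*

*(a) We have $\mu_l\le\lambda_l$ for all $l$. For $l\le k_0$, $\mu_l\ge\lambda_l/2$ and $\mu_l-\mu_{l+1}\gtrsim\lambda_*/j$.*

*(b) For $l\le k_0$ and a suitable sign of $\psi_l$, we have $\psi_l=\Pi\chi_l$ with $\|\chi_l-\phi_l\|_\infty\lesssim\beta$.*

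*(c) For $g\in\mathcal S$, $\ \max_{l\le k_0}|g_l|\lesssim\|g\|_1$ and $\sum_{l>k_0}\mu_lg_l^2\lesssim j\lambda_*\|g\|_1^2$.*

The key inequality follows. It is essential that the ranks and the order enter through the sums $d_r+k$, rather than through products.

**Lemma 6.** *Let $E_1,\dots,E_m$ be i.i.d. centered real symmetric matrices with $\mathbb E(x^\top E_1y)^2\le\|x\|^2\|y\|^2$ for real $x,y$. For $r$ in a finite set, let $a_r\ge0$, $d_r\ge1$ and $\nu_r>0$, with $\sum_r\nu_r\le1$. Let $1\le k\le m$. Suppose that each of the nonrandom complex matrices $B_1,\dots,B_{k-1}$ is a sum over $r$ of matrices of norm at most $a_r$ and rank at most $d_r$. Then, for complex vectors $f,g$ and an absolute constant $C_0$,*
$$\big\|\mathbb U_k\,f^\top E_{i_1}B_1E_{i_2}\cdots B_{k-1}E_{i_k}g\big\|_{\mathbb P}\le\Big(\frac{C_0}{\sqrt m}\Big)^k\|f\|\|g\|\Big\{\sum_ra_r\sqrt{\frac{d_r+k}{\nu_r}}\Big\}^{k-1}.$$

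**Lemma 7.** *Fix $\rho\in(0,1)$. If $\theta$ is sufficiently small, there is a symmetric estimator $\tilde\Sigma$, based on $\lfloor n/15\rfloor$ subjects, that satisfies (8) with probability at least $1-8e^{-d}$.*

### 5.1 Proof of Theorem 1

Put $E_i=Y_i-\Sigma$ and $\Delta=\Sigma-\tilde\Sigma$. Define the entire functions
$$\Phi_k(t)=\mathbb U_k\,\Theta^{[k]}(\tilde\Sigma+t\Delta;E_{i_1},\dots,E_{i_k}),$$
so that $\Phi_0(1)=\Theta(\Sigma)$. Substitute $Y_i-\tilde\Sigma=E_i+\Delta$ in (6). By the Neumann series, the terms with $k$ factors $E$ and $l$ factors $\Delta$ add up to the coefficient of $t^l$ in $\Phi_k$. Hence $\hat\Theta$ is the sum of these coefficients over $k+l\le D$. Cauchy's estimates give, for every linear functional $\Lambda$,
$$\|\Lambda\{\hat\Theta-\Theta(\Sigma)\}\|_{\mathbb P}\le\sum_{k=1}^D\|\Lambda\Phi_k(1)\|_{\mathbb P}+\sum_{k=0}^D2^{k-D}\max_{|t|=2}\|\Lambda\Phi_k(t)\|_{\mathbb P}.\tag{12}$$

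**Step 1: contours.** For $\eta>0$ let $\Omega_\eta=\{\lambda+x+\mathrm iy:|y|<\eta+|x|/2\}$. On its closure,
$$|e^{-(z-\lambda)^2/h^2}|\le\exp\{2\eta^2/h^2-x^2/(2h^2)\}.\tag{13}$$
This decay allows us to move contour integrals against $P$ or $F'$ to $\partial\Omega_\eta$, provided that the poles lie in $\Omega_\eta$. Since $|z|/\lambda\lesssim1+(|x|+\eta)/h$ there,
$$\int_{\partial\Omega_\eta}\{h^{-1}|P(z)|+|F'(z)|\}\,|dz|\lesssim e^{3\eta^2/h^2}.\tag{14}$$
For $z\notin\Omega_\eta$ and real $\mu$, we have $|x|+\eta\le2|z-\mu|$. Therefore
$$|z-\mu|\ge(|\mu-\lambda|+\eta)/3.\tag{15}$$

**Step 2: the main terms for $P$.** For $1\le k\le D$ take $\eta=h\sqrt k$. Call a matrix $G$ *admissible* if it is diagonal in the basis $\{\psi_l\}$ and $|G_{ll}|\le3/(x_l+\eta)$. We split $Q^{1/2}GQ^{1/2}$ into diagonal blocks.

The indices with $x_l>\lambda/2$ form one block, of norm $O(v)$ and rank at most $d$. We give it weight $1/2$.

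The remaining indices are at most $k_0$. For $r\ge0$, block $r$ consists of those among them with $2^r\eta\le x_l+\eta<2^{r+1}\eta$. By Lemma 5(a), we may take
$$a_r\lesssim v\lambda_*2^{-r}/\eta,\qquad d_r\lesssim1+2^r\eta j/\lambda_*,\qquad\nu_r=2^{-r/2}/8.$$
The sum in Lemma 6 is thus at most a multiple of $v(\sqrt{d+k}+H+\sqrt{jH})\lesssim v\sqrt D$.

By Lemma 4, Lemma 6 applies to a constant multiple of $Q^{-1/2}E_iQ^{-1/2}$. For admissible $G_1,\dots,G_{k-1}$, it gives
$$\|\mathbb U_k\,f^\top E_{i_1}G_1\cdots G_{k-1}E_{i_k}g\|_{\mathbb P}\le\frac{\mathrm{Const}^k}{\sqrt m}\Big(v\sqrt{\frac Dm}\Big)^{k-1}\|Q^{1/2}f\|\|Q^{1/2}g\|.\tag{16}$$
On $\partial\Omega_\eta$, the resolvent $G=(z-\Sigma)^{-1}$ is admissible by (15), and $\|Q^{1/2}Gf\|\le3|f|_h$. Combining (14) and (16), and taking $c_0$ small, we obtain for $\Theta=P$
$$\|\langle\Phi_k(1)f,g\rangle\|_{\mathbb P}\lesssim2^{-k}hm^{-1/2}|f|_h|g|_h.$$
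Summation over $k$ gives the first term of (9).

**Step 3: the main terms for $F$.** Cyclicity of the trace and integration by parts show that, for $\Theta=F$ and $k\ge1$,
$$\operatorname{tr}\Phi_k(t)=\frac1{2\pi\mathrm ik}\oint F'(z)\,\mathbb U_k\operatorname{tr}(G_tE_{i_1}\cdots G_tE_{i_k})\,dz,\qquad G_t=(z-\tilde\Sigma-t\Delta)^{-1}.\tag{17}$$
Take $t=1$ and $\eta=h\sqrt k$. Order the indices by increasing $x_l$, breaking ties arbitrarily, and expand the trace in the basis $\{\psi_l\}$. Group its terms by the earliest index $l$ that occurs and by the first of the $k$ positions at which it occurs. After a cyclic rotation and relabeling, each group has the form
$$(z-\mu_l)^{-1}\,\mathbb U_k\,\psi_l^\top E_{i_1}G^{(1)}\cdots G^{(k-1)}E_{i_k}\psi_l.\tag{18}$$
Here each $G^{(i)}$ is the resolvent of $\Sigma$ restricted to the indices after $l$, with or without $l$ itself. In particular, all poles of (18) are at distance at least $x_l$ from $\lambda$.

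If $x_l\le2\eta$, we integrate (18) over $\partial\Omega_\eta$. Otherwise we integrate over the boundary of $\Omega_\eta\cap\{|\operatorname{Re}z-\lambda|>x_l/2\}$. On its vertical segments, $|z-\mu_{l'}|\ge x_{l'}/2\ge(x_{l'}+\eta)/3$ whenever $x_{l'}\ge x_l$.

In both cases the $G^{(i)}$ are admissible, and $(\mu_l+1/N)/|z-\mu_l|\lesssim vH$. By (13), the integral of $|F'|$ along the chosen contour is at most $\mathrm{Const}^ke^{-x_l^2/(16h^2)}$. Thus (16) yields, for small $c_0$,
$$\|\operatorname{tr}\Phi_k(1)\|_{\mathbb P}\lesssim2^{-k}\frac{vH}{\sqrt m}\sum_le^{-x_l^2/(16h^2)}.$$
Summation over $k$ gives the first term of (10).

**Step 4: the remainder.** Now take $\eta=\lambda_*$ and $|t|=2$. For $z\notin\Omega_\eta$, inequality (15) gives $\|\Sigma_*^{1/2}(z-\Sigma)^{-1}\Sigma_*^{1/2}\|\lesssim1$. Note that $\tilde\Sigma+t\Delta=\Sigma+(t-1)\Delta$. For small $\rho$, condition (8) and the Neumann series therefore show that $G_t$ exists outside $\Omega_\eta$, with $\|\Sigma_*^{1/2}G_t\Sigma_*^{1/2}\|\lesssim1$. Consequently,
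$$\|Q^{1/2}G_tQ^{1/2}\|\lesssim v,\qquad\|Q^{1/2}G_t\|+\|G_tQ^{1/2}\|\lesssim\sqrt{v/\lambda_*},\qquad\|G_t\|\lesssim1/\lambda_*.$$
Apply (14) and Lemma 6 with a single block of rank $d$. In (17), write the trace as a sum of $d$ bilinear forms. For small $c_0$ and $1\le k\le D$, we obtain
$$\|\langle\Phi_k(t)f,g\rangle\|_{\mathbb P}\lesssim4^{-k}e^{3H^2}\|f\|\|g\|\quad(\Theta=P),\qquad\|\operatorname{tr}\Phi_k(t)\|_{\mathbb P}\lesssim4^{-k}d\,e^{3H^2}\quad(\Theta=F).$$
The first bound also holds for $k=0$, by (14). So does the second: the spectrum of $\tilde\Sigma+t\Delta$ lies in $\Omega_\eta$, and integrating $F'$ vertically from the real axis shows that $|F|\lesssim e^{3H^2}$ there.

Since $2^{-D}\le e^{-4(K+H^2)}$, the last sum in (12) is bounded by the $e^{-K}$ terms of (9) and (10). ∎

### 5.2 Proof of Theorem 2(a)

The zero estimator has loss at most $A$. We may therefore assume that $\theta\log(eM)+\delta+\beta$ is below a sufficiently small constant. Then
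$$j/\theta\le K\le n,\qquad d\lesssim j^2/\theta,\qquad v^2K/n\lesssim\theta/\log(ej).\tag{19}$$

We first bound the expected loss of an estimator built from five disjoint subsamples of size $m=\lfloor n/15\rfloor$. Its values will lie in $[-A,A]$, so events of probability $O(\theta)$ can be discarded. Each step is conditional on successful outcomes of the earlier steps. The first subsample supplies the pilot of Lemma 7, which is used in all the filters.

**Step 1: locate $\mu_j$.** Let $h_0=\lambda_*\sqrt\theta/j$. For this width, $H=j/\sqrt\theta\le K$ and $v^2D/m\lesssim\theta$. Compute $\hat F$ from the second subsample at each center in the grid $\mathcal I\cap h_0\mathbb Z$. Let $\hat\lambda$ be the largest center with $\operatorname{tr}\hat F\ge j-1/2$, or any center if there is none.

Put $\mathcal N(\lambda)=\operatorname{tr}F(\Sigma)$ and $b(\lambda)=\mathcal N(\lambda)-j+1/2$. For $\lambda\in\mathcal I$, the indices $l>k_0$ have $x_l>\lambda/2$. As $d\lesssim H^2$, they contribute $O(e^{-H})$ to $\mathcal N(\lambda)$ and to the sum in (10). The other eigenvalues are separated by a multiple of $h_0/\sqrt\theta$. Hence, for small $\theta$,
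$$|\mathcal N(\mu_j\mp h_0)-(j-1)-\Psi(\pm1)|\le0.1.$$
Now $\Psi(1)=1-\Psi(-1)>0.9$, and $\mathcal N$ is decreasing. It follows that $b(\lambda)\ge1/4$ for $\lambda\le\mu_j-h_0$, and $b(\lambda)\le-1/4$ for $\lambda\ge\mu_j+h_0$.

The separation also gives $|\mathcal N(\lambda)-l|\lesssim1+x_l/h_0$ for $l\le k_0$. Thus, at grid points with $|\lambda-\mu_j|\ge h_0$,
$$1+|l-j|\lesssim|b(\lambda)|(1+x_l/h_0),\qquad l\le k_0.$$
Apply (10) and Chebyshev's inequality, using $\sum_{l\le k_0}e^{-x_l^2/(16h_0^2)}\lesssim1$. The probability that $|\operatorname{tr}\hat F-\mathcal N(\lambda)|\ge|b(\lambda)|$ at one of these grid points is at most a multiple of
$$\theta\sum_{l\le k_0}\frac1{(1+|l-j|)^2}\sum_{\lambda\in h_0\mathbb Z}\Big(1+\frac{x_l}{h_0}\Big)^2e^{-x_l^2/(16h_0^2)}+He^{-2H}\lesssim\theta.$$
Since $\mu_j\pm2h_0\in\mathcal I$, we have $|\hat\lambda-\mu_j|\le2h_0$ outside this event. All later filters have center $\lambda=\hat\lambda$.

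**Step 2: obtain a preliminary direction.** Put $\kappa_l=|l-j|\wedge j$. Lemma 5(a) gives $x_l\gtrsim\kappa_l\lambda_*/j$, and we also have $\mu_l+1/N\lesssim x_l+v\lambda_*$. For a width $h=y\lambda_*/j$ with $\sqrt\theta\le y\le j$, it follows that
$$\frac{\mu_l+1/N}{(x_l+h)^2}\lesssim\frac{vj^2}{\lambda_*(\kappa_l+y)^2},\qquad0\le P(\mu_l)\lesssim\Big(1+\frac{\kappa_l}y\Big)^{-2},\qquad\frac{e^{-4}}2\le P(\mu_j)\le2.\tag{20}$$
In particular, $h^2|f|_h^2\lesssim v\lambda_*\|f\|^2$.

Compute $\hat P$ with width $h_0$ from the third subsample, and let $u^0$ be a unit eigenvector for its largest eigenvalue. By (9), (19) and (20),
$$\mathbb E\|\hat P-P(\Sigma)\|_{\mathrm{HS}}^2\lesssim\theta^3\Big\{\sum_{l=1}^d(\kappa_l+\sqrt\theta)^{-2}\Big\}^2+d^2e^{-2K}\lesssim\theta.$$
Moreover, $P(\mu_l)\lesssim\theta/\kappa_l^2$ for $l\ne j$. The Davis–Kahan inequality therefore gives $|u_j^0|\ge1/2$ with probability $1-O(\theta)$.

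Compute the same filter from the fourth subsample and set $u=\hat Pu^0$. By (9), (20) and $e^{-K}\le\theta/j$,
$$\mathbb Eu_l^2\lesssim\theta^2/\kappa_l^2\quad(l\ne j),\qquad\mathbb E\{u_j-P(\mu_j)u_j^0\}^2\lesssim\theta.\tag{21}$$
Since $\sum_{l\ne j}\theta^2/\kappa_l^2\lesssim\theta$, we have $|u_j|\gtrsim1$ and $\|u\|\le3$ with probability $1-O(\theta)$.

**Step 3: define the estimator.** Let $\mathsf F_L(t)=L^{-1}(\sin\pi Lt/\sin\pi t)^2$ be the Fejér kernel. Let $V_r$ be periodic convolution with the de la Vallée Poussin kernel $2\mathsf F_{2^{r+1}}-\mathsf F_{2^r}$. This kernel has degree less than $2^{r+1}$, $L^1$ norm at most $3$ and supremum norm at most $3\cdot2^r$. The operator $V_r$ fixes polynomials of degree at most $2^r$, and Jackson's theorem gives $\|V_rf-f\|_\infty\lesssim2^{-rs}[f]_s$ (Zygmund, 2002, Chapter III).

Let $R$ be the largest integer with $2^R\le(K/2)\wedge J\delta^{-1/s}$, and set
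$$\gamma=s\wedge\frac{a-1}{2c},\qquad r_0=R\wedge\lceil(a/\gamma)\log_2j\rceil,\qquad p_r=p\wedge(r+2).$$
Put $W_{r_0}=V_{r_0}$, and $W_r=V_r-V_{r-1}$ for $r_0<r\le R$. From now on, $P$ has the larger width $h_1=M\lambda_*/j$.

For each $r$, let $L_r$ be the least odd integer not below $p_r$. Form $L_r$ disjoint groups of size $\lfloor m/L_r\rfloor$ from the fifth subsample, and compute $\hat P^{(i)}$ from group $i$. Define
$$w_r(t)=\operatorname*{median}_{i\le L_r}\,(W_r\hat P^{(i)}u)(t),\qquad w=\sum_{r=r_0}^RV_{r+1}w_r.$$
Let $\tilde\phi$ be $w/\|w\|$ truncated pointwise to $[-A,A]$, with $\tilde\phi=0$ if $w=0$.

Theorem 1 applies to every group. Indeed, $D\lesssim K+j^2/M$ and $L_r\lesssim p\wedge\log K\lesssim M\log(e/\theta)$, so (19) gives $v^2DL_r/n\lesssim\theta\log(e/\theta)$.

**Step 4: bound the stochastic error.** Let $L$ be odd, and let $\zeta_1,\dots,\zeta_L$ be independent with $\|\zeta_i\|_{\mathbb P}\le\sigma$. Then
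$$\mathbb E|\operatorname{median}_i\zeta_i|^{L+1}\le\sum_{|S|=(L+1)/2}\ \prod_{i\in S}\mathbb E\zeta_i^2\le(2\sigma)^{L+1}.\tag{22}$$

Write $(W_rf)(t)=\langle f,g\rangle$, where $g=g^{r,t}\in\mathcal S$ satisfies $\|g\|_1\le6$ and $\|g\|^2\lesssim2^r$. By (9), the mean squared error of $(W_r\hat P^{(i)}u)(t)$ about $(W_rP(\Sigma)u)(t)$ is at most a multiple of $p_rn^{-1}v\lambda_*|g|_{h_1}^2+2^re^{-2K}$. Use (20) for $l\le k_0$, and $x_l>\lambda/2$ for $l>k_0$. This gives
$$\frac{v\lambda_*}n|g|_{h_1}^2\lesssim\theta^2\sum_{l\le k_0}\frac{g_l^2}{(\kappa_l+M)^2}+\frac{\theta^2}{j^2\lambda_*}\sum_{l>k_0}\mu_lg_l^2+2^r\tau^2.\tag{23}$$

For $r=r_0$, Lemma 5(c) bounds the first two terms by a multiple of $\theta^2/M$. Note also that $p_{r_0}\lesssim M$.

For $r>r_0$, we use (B.3) instead:
$$\sum_l\mu_lg_l^2=\sum_k\lambda_k(W_r\phi_k)^2(t)\lesssim\sum_kk^{-a}(1\wedge k^{c/2}2^{-r})^{2s}\lesssim2^{-2\gamma r}.$$
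Since $\mu_l\gtrsim\lambda_*$ for $l\le k_0$, the first two terms of (23) are then at most a multiple of $\theta^2j^a2^{-2\gamma r}\le\theta^22^{-\gamma r}$.

We have $V_{r+1}W_r=W_r$. Because $1/p_r-1/p\le1/(r+2)$, Young's inequality gives $\|V_{r+1}f\|_p\le6\|f\|_{p_r}$. Apply (22) at each $t$, integrate the $p_r$th moment over $t$, and sum over $r$. We obtain
$$\mathbb E\|w-V_RP(\Sigma)u\|_p\lesssim\theta+\theta\sum_{r>r_0}\sqrt{r+2}\,2^{-\gamma r/2}+\tau\sqrt{2^Rp_R}+\sqrt Ke^{-K}\lesssim\theta+\delta.\tag{24}$$
The last inequality uses $p_R\lesssim q$, which follows from $K\le n$, and $\tau^2qJ\delta^{-1/s}=\delta^2$.

**Step 5: bound the other components.** Put $\alpha=P(\mu_j)u_j$, so that $|\alpha|\asymp1$. Then
$$V_RP(\Sigma)u-\alpha\phi_j=\alpha(V_R\psi_j-\phi_j)+\sum_{l\ne j}P(\mu_l)u_lV_R\psi_l.$$
Since $V_R\Pi=V_R$ and $(J/K)^s\le\beta$, Lemma 5(b) gives
$$\|V_R\psi_j-\phi_j\|_\infty\lesssim\beta+(J2^{-R})^s\lesssim\beta+\delta.$$

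We now average over the fourth subsample. For $l\le k_0$ we have $\|V_R\psi_l\|_\infty\lesssim1$. By (20) and (21), these indices contribute an expected supremum norm of at most a multiple of
$$\theta\sum_{l\le k_0,\ l\ne j}\kappa_l^{-1}(1+\kappa_l/M)^{-2}\lesssim\theta\log(eM).$$
For $l>k_0$, use $P(\mu_l)\le\mu_l/\lambda$, the Cauchy–Schwarz inequality and Lemma 5(c) applied to the kernel of $V_R$. As $\sum_{l>k_0}\mu_l\lesssim j\lambda_*$, these indices contribute at most a multiple of
$$\lambda_*^{-1}\Big(\sum_{l>k_0}\mu_l\,\theta^2/j^2\Big)^{1/2}(j\lambda_*)^{1/2}\lesssim\theta.$$

Finally, $\operatorname{dist}_p(\tilde\phi,\phi_j)\lesssim\|w/\alpha-\phi_j\|_p$. When the right side is at most $1/2$, this follows from $\|\cdot\|\le\|\cdot\|_p$ and $\|\phi_j\|_\infty\le A$. Otherwise it follows from the truncation. Together with (24), these bounds prove
$$\mathbb E\operatorname{dist}_p(\tilde\phi,\phi_j)\lesssim\theta\log(eM)+\delta+\beta.$$

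**Step 6: pass to the second moment.** Construct three independent copies of $\tilde\phi$, with losses $z_1,z_2,z_3$. Let $\hat\phi_j$ be either member of a pair that is closest in $\operatorname{dist}_p$. By the triangle inequality, its loss is at most $3\operatorname{median}_iz_i$. The squared median is at most $z_1z_2+z_1z_3+z_2z_3$, whose expectation is $3(\mathbb Ez_1)^2$. ∎

## 6 Proofs of the lower bounds

For Theorem 2(b), take $X$ Gaussian and $\varepsilon\sim\mathcal N(0,1)$, so that (B.1) holds when $A\ge3$. We prove the bounds $1\wedge\theta\log(eM)$ and $1\wedge\delta$ separately, using the lemmas of Assouad and Fano (Tsybakov, 2009, Chapter 2).

Let $e_1,e_2,\dots$ be the real Fourier basis in order of increasing frequency. Bernstein's inequality gives $[f]_s\lesssim L^s\|f\|_\infty$ for a trigonometric polynomial $f$ of degree $L$.

For centered Gaussian vectors with positive definite covariances $B$ and $B'$, the sum of the two Kullback–Leibler divergences is
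$$\tfrac12\operatorname{tr}\{B^{-1}(B'-B)B'^{-1}(B'-B)\}\le\tfrac12\|B^{-1}\|\,\|B'^{-1}\|\,\|B'-B\|_{\mathrm{HS}}^2.\tag{25}$$
Suppose that two covariance kernels differ by a bounded number of terms $f\otimes g$ or $g\otimes f$, each with $\|f\|_\infty\|g\|\lesssim b$. Given the design, the observations on one subject have covariance matrix at least $I$. Applying (25) and averaging over the design, we see that the laws of the data satisfy
$$\mathrm{KL}\lesssim nN^2b^2.\tag{26}$$

### 6.1 Neighboring components

The following lemma describes the hypotheses.

**Lemma 8.** *Let $\{f_k\}$ be a rearrangement of the Fourier basis in which $f_k$ has frequency at most $k$. Let $1\le M'\le j$ and $g_*=a(3j)^{-a-1}$. For $\eta>0$ and $\omega\in\{-1,1\}^{M'}$, put*
$$C_\omega=\sum_kk^{-a}f_k\otimes f_k+g_*\eta\sum_{m=1}^{M'}\omega_m(f_j\otimes f_{j+m}+f_{j+m}\otimes f_j).$$
*If $\eta\log(eM')$ is sufficiently small, then $C_\omega$ satisfies (B.2) and (B.3). The coefficients of each eigenfunction in the basis $\{f_k\}$ have absolute sum at most $3$. The $j$th eigenfunction is*
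$$\phi^\omega=y_0f_j+\sum_{m=1}^{M'}\omega_my_mf_{j+m},$$
*where $y_0\ge1/2$ and $y_m\asymp\eta/m$ do not depend on $\omega$.*

Take $M'=\lfloor p\wedge(1+\log_3j)\rfloor$, so that $\log(eM')\asymp\log(eM)$. Remove the functions $\sqrt2\cos(2\pi3^{m-1}t)$, $1\le m\le M'$, from the Fourier list and reinsert them as $f_{j+m}$. Their frequencies are at most $j$, and all sines remain in the list. Hence $f_k$ has frequency at most $k$.

We use the classical Riesz product argument for lacunary series. Given real numbers $z_m$, put
$$\mathcal R(t)=\prod_{m\le M'}\{1+\operatorname{sign}(z_m)\cos(2\pi3^{m-1}t)\}.$$
Then $0\le\mathcal R\le2^{M'}$. Uniqueness of balanced ternary expansions gives $\int\mathcal R=1$ and $\langle\mathcal R,f_{j+m}\rangle=\operatorname{sign}(z_m)/\sqrt2$. If $p'$ is conjugate to $p$, then $\|\mathcal R\|_{p'}\le2^{M'/p}\le2$. By Hölder's inequality,
$$\Big\|\sum_mz_mf_{j+m}\Big\|_p\ge2^{-3/2}\sum_m|z_m|.$$
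Since $\|\phi^\omega+\phi^{\omega'}\|_p\ge2y_0\ge1$ and $\sum_my_m\le3$, it follows that
$$\operatorname{dist}_p(\phi^\omega,\phi^{\omega'})\gtrsim\sum_{m\le M'}\frac\eta m\,1\{\omega_m\ne\omega'_m\}.\tag{27}$$

Let $\omega$ and $\omega'$ differ in one coordinate. By (26), $\mathrm{KL}\lesssim nN^2g_*^2\eta^2$. We can also bound the divergence by that of the fully observed curves. Only the independent block of coordinates $j,\dots,j+M'$ changes its law, and its covariance has eigenvalues of order $\lambda_*$. Thus (25) gives $\mathrm{KL}\lesssim ng_*^2\eta^2/\lambda_*^2$. Together,
$$\mathrm{KL}\lesssim n\eta^2j^{-2}(1\wedge N\lambda_*)^2\asymp\eta^2/\theta^2.$$

Choose $\eta$ to be a small constant times $\theta\wedge\{\log(eM')\}^{-1}$. Neighboring hypotheses then have total variation distance at most $1/2$. Replacing an estimator by the nearest $\phi^\omega$ at most doubles its loss. Under the uniform prior on $\omega$, each coordinate is misidentified with probability at least $1/4$. By (27), the risk is at least a multiple of
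$$\eta\log(eM')\asymp1\wedge\theta\log(eM).$$

### 6.2 Local features

We rotate $\phi_j$ into a block of high frequencies, as Yan and Yao (2026) do for $L^2$ loss. Here the direction of rotation is a sparse sum of localized bumps, with a sparsity that depends on $p$.

Let $\delta_0=1\wedge\delta$ and $L=\lceil16J\delta_0^{-1/s}\rceil$. Then
$$L\tau^2q\ge\delta_0^2\ge L^{-2s}.\tag{28}$$
Since $\tau^2\le2L^{2a}/(nN)$, this implies $2L^{2s+2a+1}\ge nN/\log(enN)$. Therefore $\log L\gtrsim\log(enN)$. Put
$$q'=\lfloor(p+2)\wedge\log_2L\rfloor,\qquad G=2^{q'},\qquad B=\lfloor L/G\rfloor.$$
We have $q'\gtrsim q$, $G\ge16$, $B\ge1$ and $(B/L)^{1/p}\gtrsim1$.

For $0\le l<L$, let $b_l(t)=L^{-1}\mathsf F_L(t-l/L)\cos(4\pi Lt)$. These functions have frequencies in $(L,3L)$ and satisfy
$$\sum_l|b_l|\le1,\qquad\|b_l\|_1\le1/L,\qquad b_l(l'/L)=1\{l=l'\}.$$
Form $B$ disjoint groups of $G$ indices, and let $\omega\in\{1,\dots,G\}^B$ select one index in each group. A Hamming ball of radius $B/4$ has at most $2^BG^{B/4}\le G^{B/2}$ elements. Greedy selection thus gives a set $\mathcal W$ of at least $G^{B/2}\ge4$ words whose pairwise distances exceed $B/4$.

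For a small constant $\alpha>0$, let $x_\omega$ be $\alpha\delta_0$ times the sum of the selected $b_l$. Then
$$\|x_\omega\|_\infty\le\alpha\delta_0,\qquad\|x_\omega\|^2\le\alpha^2\delta_0^2B/L,\qquad[x_\omega]_s\lesssim J^s.$$
For distinct words in $\mathcal W$, $|x_\omega-x_{\omega'}|$ equals $\alpha\delta_0$ at more than $B/4$ points $l/L$. By Bernstein's inequality, it is at least half as large within distance $1/(12\pi L)$ of these points. Hence $\|x_\omega-x_{\omega'}\|_p\gtrsim\alpha\delta_0$.

Write $x=x_\omega$, $\gamma_\omega=(1-\|x\|^2)^{1/2}$ and $y=e_j+x/(1+\gamma_\omega)$. The rotation in the plane of $e_j$ and $x$ that takes $e_j$ to $\gamma_\omega e_j+x$ produces the orthonormal basis
$$\phi_j^\omega=\gamma_\omega e_j+x,\qquad\phi_k^\omega=e_k-\langle e_k,x\rangle y\quad(k\ne j).$$
Let $C_\omega=\sum_kk^{-a}\phi_k^\omega\otimes\phi_k^\omega$. The bounds on $x$ verify (B.3) at index $j$. Any other modified eigenfunction has index $k>L$ and is a uniformly bounded polynomial of degree at most $3L$. Thus the model belongs to $\mathcal P$.

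We have $|\gamma_\omega-\gamma_{\omega'}|\le\alpha^2\delta_0^2$ and $\|\phi_j^\omega+\phi_j^{\omega'}\|\ge1$. For small $\alpha$, distinct words in $\mathcal W$ therefore satisfy
$$\operatorname{dist}_p(\phi_j^\omega,\phi_j^{\omega'})\gtrsim\alpha\delta_0.$$

We compare each model with the one having covariance $C^0=\sum_kk^{-a}e_k\otimes e_k$. We have $\|C^0x\|\le\lambda_*\|x\|$ and
$$C_\omega-C^0=\lambda_*(\phi_j^\omega\otimes\phi_j^\omega-e_j\otimes e_j)-C^0x\otimes y-y\otimes C^0x+\langle C^0x,x\rangle\,y\otimes y.$$
So (26) gives $\mathrm{KL}\lesssim nN^2\lambda_*^2\|x\|^2$. Alternatively, condition on the design and on the scores, which have the same law in both models. This gives
$$\mathrm{KL}\le\frac{nN}2\sum_kk^{-a}\|\phi_k^\omega-e_k\|^2\lesssim nN\lambda_*\|x\|^2.$$
Taking the smaller bound and using (28),
$$\mathrm{KL}\lesssim\|x\|^2/\tau^2\le\alpha^2Bq\lesssim\alpha^2\log|\mathcal W|.$$
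For small $\alpha$, Fano's lemma gives a risk of at least a multiple of $\delta_0$. This completes the proof of Theorem 2(b). ∎

### 6.3 Proof of Proposition 3

Apply Lemma 8 with $f_k=e_k$ and $M'=j$. Let $\eta$ be a small constant times $(j/\sqrt n)\wedge\{\log(ej)\}^{-1}$. Averaging over $t$ shows that $\sum_{m\le j}|e_{j+m}(t_0)|/m\gtrsim\log(ej)$ for some $t_0$. Choose the signs $\omega_m$ so that $\omega_me_{j+m}(t_0)\ge0$. Then
$$\operatorname{dist}_\infty(\phi^\omega,\phi^{-\omega})\gtrsim\eta\log(ej).$$

Put $f=\sum_m\omega_me_{j+m}$ and $\pi_0=(g_*\eta/\lambda_*)^2\asymp\eta^2/j^2$. We define two laws for $X$, indexed by $\pm$. With probability $\pi_0$, the curve is a symmetric random sign times $(g_*\eta/\pi_0)^{1/2}(e_j\pm f)$. Otherwise it is centered Gaussian with covariance
$$(1-\pi_0)^{-1}\{C^0-g_*\eta(e_j\otimes e_j+f\otimes f)\}.$$
This operator is nonnegative because $g_*\eta j\le(2j)^{-a}$. The two laws have covariances $C_{\pm\omega}$.

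The Gaussian part contributes $O(\lambda_k^2)$ to $\mathbb E\xi_k^4$. By the coefficient bound in Lemma 8, the other part contributes at most $81g_*^2\eta^2/\pi_0=81\lambda_*^2$ for $j\le k\le2j$, and nothing for other $k$. Both laws therefore belong to $\mathcal P'$.

The total variation distance between samples of $n$ curves is at most $n\pi_0\le1/2$. The two-point testing bound finishes the proof. ∎

## 7 Conclusion

For $2\le c<4-1/s$, we have determined the minimax risk of an eigenfunction at every index and sampling rate, in every norm from $L^2$ to $L^\infty$. Uniform estimation costs a factor $\log\log j$ in the spectral term and a power of $\log(nN)$ in the nonparametric term. The first factor is a worst-case effect, realized by neighboring eigenfunctions with lacunary frequencies.

The estimator is a theoretical construction. It uses $p$ and the class parameters, and we do not claim that it is computationally efficient or that the kernel plug-in estimator has the same risk. For $c\ge4-1/s$, our bounds do not determine the risk when $\beta$ dominates. As in ZWY, we have assumed a zero mean, a uniform design and periodic eigenfunctions.

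## Appendix: Proofs of the lemmas

**Proof of Lemma 4.** Apply (B.1) to the partial sums of the expansion of $X(t)$ and use Fatou's lemma. This gives $\sup_t\mathbb EX^4(t)\le A\sup_tC(t,t)^2\lesssim1$.

Given $X_i$, the pairs $(X_{il}f(T_{il}),X_{il}g(T_{il}))$ are i.i.d. Their first coordinate has mean $m_f=\langle X_i,f\rangle$ and second moment $s_f=\int(X_i^2+\mathbb E\varepsilon^2)f^2$, and similarly for $g$. Center both coordinates in (4). The constant, linear and quadratic parts are orthogonal, so
$$\mathbb E\{\langle Y_if,g\rangle^2\mid X_i\}\le m_f^2m_g^2+\frac{2(m_f^2s_g+m_g^2s_f)}N+\frac{2s_fs_g}{N(N-1)}\le4\Big(m_f^2+\frac{s_f}N\Big)\Big(m_g^2+\frac{s_g}N\Big).$$
By (B.1), $\|m_f^2\|_{\mathbb P}\lesssim\langle Cf,f\rangle$. By Minkowski's inequality, $\|s_f\|_{\mathbb P}\lesssim\|f\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma 5.** By Jackson's theorem, $\|(I-\Pi)\phi_l\|\le b$ for $l\le2k_0$, where $b=\mathrm{Const}\,(J/K)^s$. Thus $b^2j\log(ej)\lesssim\beta^2$.

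By (B.2), the ratio $\lambda_l/|\lambda_l-\lambda_k|$ is $O(k/|l-k|)$ for $l\le2k$, $l\ne k$. It is $O((k/l)^a)$ for $l>2k$. Hence
$$\sum_{l\le2k,\ l\ne k}\frac{\lambda_l}{|\lambda_l-\lambda_k|}\lesssim k\log(ek),\qquad\sum_{l>2k}\frac{\lambda_l^2}{(\lambda_l-\lambda_k)^2}\lesssim k.\tag{29}$$

(a) The nonzero eigenvalues of $\Sigma$ are those of $C^{1/2}\Pi C^{1/2}\le C$, so $\mu_l\le\lambda_l$. Fix $k\le k_0$ and put $\mu=(1-2b^2)\lambda_k$. By (29),
$$b^2\sum_{l\le k}\frac{\lambda_l}{\lambda_l-\mu}\le\frac12+O(\beta^2)\le1.$$
For $f=\sum_{l\le k}z_l\phi_l$, the Cauchy–Schwarz inequality now gives
$$\|(I-\Pi)C^{1/2}f\|^2\le b^2\Big(\sum_{l\le k}\lambda_l^{1/2}|z_l|\Big)^2\le\sum_{l\le k}(\lambda_l-\mu)z_l^2.$$
Thus $\|\Pi C^{1/2}f\|^2\ge\mu\|f\|^2$ on a space of dimension $k$, and $\mu_k\ge\mu$. Since $b^2k$ is small, $\lambda_k-\mu_k\le(\lambda_k-\lambda_{k+1})/2$. This proves (a), and shows that $|\lambda_l-\mu_k|\ge|\lambda_l-\lambda_k|/2$ for $l\ne k$.

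(b) The function $\zeta=(C-\mu_k)\psi_k$ is orthogonal to $\mathcal S$. Put $y_l=\langle\psi_k,\phi_l\rangle$ and $z_l=\langle\zeta,\phi_l\rangle=(\lambda_l-\mu_k)y_l$. Then $|z_l|\le b\|\zeta\|$ for $l\le2k_0$.

In the identity $\|\zeta\|^2=\langle\zeta,C\psi_k\rangle=\sum_l\lambda_lz_ly_l$, the terms with $l>k$ are nonpositive. Therefore
$$\|\zeta\|^2\le\lambda_kb\|\zeta\|+b^2\|\zeta\|^2\sum_{l<k}\frac{\lambda_l}{\lambda_l-\lambda_k},$$
and (29) gives $\|\zeta\|\le2b\lambda_k$.

Set $\chi_k=C\psi_k/\mu_k=\psi_k+\zeta/\mu_k$. Then $\Pi\chi_k=\psi_k$ and $\|\chi_k\|=1+O(b^2)$. Splitting at $l=2k$ and using (29),
$$\sum_{l\ne k}|\langle\chi_k,\phi_l\rangle|=\sum_{l\ne k}\frac{\lambda_l|z_l|}{\mu_k|\lambda_l-\mu_k|}\lesssim b^2k\log(ek)+b\sqrt k\lesssim\beta.$$
After a choice of sign, $\langle\chi_k,\phi_k\rangle=1+O(\beta)$. As the $\phi_l$ are uniformly bounded, (b) follows.

(c) The first bound follows from $g_l=\langle g,\chi_l\rangle$. For the second, the Gram matrix of $\Pi\phi_1,\dots,\Pi\phi_{k_0}$ is at least $(1-k_0b^2)I\ge I/2$. So there is $y\in\mathcal S$ with $\langle y,\phi_l\rangle=\langle g,\phi_l\rangle$ for $l\le k_0$ and $\|y\|^2\lesssim j\|g\|_1^2$. Then
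$$\sum_{l>k_0}\mu_lg_l^2\le2\langle C(g-y),g-y\rangle+2\lambda_{k_0}\|y\|^2\le4\sum_{l>k_0}\lambda_l\langle g,\phi_l\rangle^2+6\lambda_{k_0}\|y\|^2\lesssim j\lambda_*\|g\|_1^2.\qquad∎$$

**Proof of Lemma 6.** Expand each $B_i$ into its summands. By Minkowski's inequality, it suffices to treat the case in which $B_i$ has norm at most $a_{r_i}$ and rank at most $d_{r_i}$. In this case we prove the bound with the last factor replaced by $\prod_{i=1}^{k-1}a_{r_i}\{(d_{r_i}+k)/\nu_{r_i}\}^{1/2}$.

*Step 1: comparison with Gaussian matrices.* Write $E_i=\sum_\alpha\zeta_{i\alpha}S_\alpha$, a finite sum with nonrandom real matrices $S_\alpha$ and centered orthonormal variables $\zeta_{i\alpha}$. Define the tensor
$$T(\alpha_1,\dots,\alpha_k)=f^\top S_{\alpha_1}B_1\cdots B_{k-1}S_{\alpha_k}g.$$
By orthogonality, the U-statistic has second absolute moment
$$\binom mk^{-1}\|\operatorname{Sym}T\|^2\le(e/m)^kk!\,\|\operatorname{Sym}T\|^2,$$
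where $\operatorname{Sym}$ averages over all permutations of the $k$ positions.

Give the first position a new label $*$, and give position $i+1$ the label $r_i$. Let $k_r$ count the positions with label $r\ne*$, and let $\operatorname{Sym}'$ average over the permutations that preserve labels. Both averages are orthogonal projections, with nested ranges, so $\|\operatorname{Sym}T\|\le\|\operatorname{Sym}'T\|$.

For each label let $Z_r=\sum_\alpha\gamma_{r\alpha}S_\alpha$, where the $\gamma_{r\alpha}$ are independent standard complex Gaussian variables. Put
$$\Xi=f^\top Z_*B_1Z_{r_1}\cdots B_{k-1}Z_{r_{k-1}}g.$$
Wick's formula gives $\mathbb E|\Xi|^2=(\prod_rk_r!)\|\operatorname{Sym}'T\|^2$. The multinomial theorem gives $(k-1)!\le\prod_rk_r!\,\nu_r^{-k_r}$. The second moment of the U-statistic is therefore at most
$$k\,(e/m)^k\Big(\prod_{i=1}^{k-1}\nu_{r_i}^{-1}\Big)\mathbb E|\Xi|^2.\tag{30}$$

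*Step 2: the Gaussian product.* For complex unit vectors $x,y$, the variable $x^*Z_ry$ is complex Gaussian with variance at most $4$. Let $\Pi_1,\Pi_2$ be fixed orthogonal projections of rank at most $d'$. The unit spheres of their ranges have $1/4$-nets of size at most $9^{2d'}$. A union bound gives $\mathbb P(\|\Pi_1Z_r\Pi_2\|>2t)\le9^{4d'}e^{-t^2/4}$. Hence, for an absolute constant $C_1$,
$$\{\mathbb E\|\Pi_1Z_r\Pi_2\|^{2k}\}^{1/(2k)}\le C_1\sqrt{d'+k}.\tag{31}$$

Set $B_0=f^\top$, $B_k=g$, $r_0=r_k=*$, $d_*=1$ and $a_*=\|f\|$. Order the labels totally so that $*$ comes first and $d_r$ is nondecreasing. Let $R_i$ be the orthogonal projection onto the range of $B_i$. Define $W(i,i)=R_i$ and
$$W(i,i')=B_iZ_{r_i}B_{i+1}\cdots B_{i'-1}Z_{r_{i'-1}}R_{i'},\qquad i<i'.$$

For $i<k$, let $i^+$ be the first index after $i$ with $r_{i^+}\le r_i$. The matrix $W(i+1,i^+)$ has rank at most $d_{r_{i^+}}\le d_{r_i}$. It involves only Gaussian matrices with labels strictly above $r_i$, so it is independent of $Z_{r_i}$. Let $R_i'$ project onto its range, and put $\xi_i=\|B_iZ_{r_i}R_i'\|$. Conditioning on $R_i'$ and using (31),
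$$(\mathbb E\xi_i^{2k})^{1/(2k)}\le C_1a_{r_i}\sqrt{d_{r_i}+k}.$$

We claim that $\|W(i,i')\|\le\prod_{i\le l<i'}\xi_l$ whenever $r_{i'}\le r_l$ for all $i\le l<i'$. This is clear for $i=i'$. Otherwise $i^+\le i'$ and
$$W(i,i')=(B_iZ_{r_i}R_i')\,W(i+1,i^+)\,W(i^+,i').$$
Both pairs on the right satisfy the same condition, so the claim follows by induction on $i'-i$.

Since $\Xi=W(0,k)g$, Hölder's inequality gives
$$\|\Xi\|_{\mathbb P}\le C_1^k\sqrt{1+k}\,\|f\|\|g\|\prod_{i=1}^{k-1}a_{r_i}\sqrt{d_{r_i}+k}.$$
Substitute this in (30) and use $k(k+1)\le4^k$. ∎

**Proof of Lemma 7.** We follow the median-of-means argument of Depersin (2020). Form $L$ disjoint groups of equal size of order $n/L$, where $L$ is odd and is a sufficiently large constant multiple of $d$. This is possible because $v^2d/n\lesssim\theta$. Let $\bar Y_i$ be the group means and put $\rho'=\rho/6$. Call group $i$ *bad for $f$* if
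$$|\langle(\bar Y_i-\Sigma)f,f\rangle|>\rho'\langle\Sigma_*f,f\rangle.$$
By Lemma 4 and Chebyshev's inequality, this has probability $O(\theta/\rho^2)$, which is at most $1/8$ for small $\theta$.

For given group means, the set of bad groups is determined by the signs of $2L$ quadratic polynomials in $f\in\mathbb R^d$. By Warren (1968), these polynomials have at most $(\mathrm{Const}\,L/d)^d$ sign patterns. We now apply the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). The probability that more than $3L/8$ groups are bad for some $f$ is at most
$$8(\mathrm{Const}\,L/d)^de^{-L/512}\le8e^{-d}.$$
Outside this event, $\hat m(f)=\operatorname{median}_i\langle\bar Y_if,f\rangle$ is within $\rho'\langle\Sigma_*f,f\rangle$ of $\langle\Sigma f,f\rangle$ for every $f$.

Enumerate the rational symmetric matrices, and let $\tilde\Sigma$ be the first that satisfies
$$|\hat m(f)-\langle\tilde\Sigma f,f\rangle|\le2\rho'\langle(\tilde\Sigma+\lambda_*I)f,f\rangle\quad\text{for all }f.$$
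Set $\tilde\Sigma=0$ if there is none. On the good event, every symmetric matrix close enough to $\Sigma$ qualifies. The triangle inequality then gives
$$|\langle(\tilde\Sigma-\Sigma)f,f\rangle|\le\frac{3\rho'}{1-2\rho'}\langle\Sigma_*f,f\rangle,$$
which implies (8). ∎

**Proof of Lemma 8.** Only the block spanned by $f_j,\dots,f_{j+M'}$ is perturbed. Changing the signs of basis vectors reduces the problem to $\omega=(1,\dots,1)$. Put $t_m=(j+m)^{-a}$. Every unperturbed gap in or adjacent to the block is at least $g_*$.

Each root $z$ of
$$\varphi(z)=z-t_0-g_*^2\eta^2\sum_{m=1}^{M'}\frac1{z-t_m}$$
is an eigenvalue. Its unit eigenvector has coordinates satisfying $y_m=g_*\eta y_0/(z-t_m)$.

At the points $t_0+g_*/4$ and $t_m-g_*/4$, the last term of $\varphi$ is $O\{g_*\eta^2\log(eM')\}$, and hence smaller than $g_*/4$ in absolute value. Thus $\varphi(t_0)<0<\varphi(t_0+g_*/4)$. For $m\ge1$, we have $\varphi(t_m-g_*/4)<0$, while $\varphi(z)\to\infty$ as $z\uparrow t_m$. This locates all $M'+1$ eigenvalues, each within $g_*/4$ of its unperturbed value. Every gap keeps at least half its length, so (B.2) holds.

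For the root near $t_{m'}$, we have $|y_m|\lesssim\eta/|m-m'|$ when $m\notin\{0,m'\}$. Hence
$$\sum_m|y_m|\le2+O\{\eta\log(eM')\}\le3.$$
The eigenfunctions in the block are therefore bounded by $3\sqrt2$ and have degree at most $2j$. Bernstein's inequality gives (B.3).

For the largest root, $z-t_m\asymp mg_*$ for $m\ge1$. Choosing $y_0>0$, we obtain $y_0\ge1/2$ and $y_m\asymp\eta/m$. ∎
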